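# Which Gaussian Processes can Kronecker-Hadamard kernels represent?

Claude

*Autonomous unpublished manuscript*

Loper, Blei, Cunningham and Paninski extend their LEG kernels from the line to fields $x:\mathbb R^d\to\mathbb R^n$ by multiplying one-dimensional kernels entry by entry [1, Section 5.1]. They call the result a KLEG kernel. On the line, every kernel with a rational spectrum is a LEG kernel, so the parameterization loses nothing. We ask whether KLEG kernels share this property. On the plane they do when there is one output. With two outputs, no algorithm can decide which kernels they represent, or even which they approximate.

- Section 1 states the published results that we use.
- Section 2 determines when KLEG kernels are universal approximators. Theorem 3 of [1] asserts that they always are. This is true when $d=1$ or $(d,n)=(2,1)$, and false in every other case. A small change to the definition restores universality.
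- Section 3 treats exact representation on the plane. Every scalar kernel built from $\ell$ damped exponentials per axis is a KLEG kernel of rank at most $8\ell^2$, and quadratic rank is necessary. The modified family has a similar upper bound for any number of outputs.
- Section 4 contains the main result. For $d=n=2$, the KLEG family has the sets of synchronous quantum correlations as slices. As a consequence, the distance to the family is uncomputable, and no computable function bounds the rank needed for a given accuracy.
- Section 5 describes the scope of these results and what remains open.

## 1 Some known facts

### 1.1 Kernels and matrices

By a kernel we mean the continuous covariance $\Sigma:\mathbb R^d\to\mathbb R^{n\times n}$ of a stationary field. Bochner's theorem gives $\Sigma(\tau)=\int e^{-i\omega\cdot\tau}dM(\omega)$, where the spectral measure $M$ takes nonnegative-definite values. Distances between kernels are measured by $\|\Sigma\|_\infty=\sup_\tau\|\Sigma(\tau)\|$.

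We write $\circ$ for the entrywise product, $\|\cdot\|_2$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. A **measurement** is a finite family of nonnegative-definite matrices summing to $I$. The Powers–Størmer inequality [3] says that $\|A-A'\|_2^2\le\|A^2-A'^2\|_1$ for $A,A'\succeq0$.

### 1.2 Correlations of projections

**Definition.** Let $\mathcal D_m$ be the set of $m\times m$ matrices
$$p_{jk}=\operatorname{tr}(\sigma^2P_jP_k).$$
Here $P_1,\dots,P_m$ are orthogonal projections on a finite-dimensional complex space, $\sigma\succeq0$ commutes with all of them, and $\operatorname{tr}\sigma^2=1$.

These are the synchronous quantum correlations with $m$ binary questions [4]. They are real symmetric matrices, and direct sums show that $\mathcal D_m$ is convex. It contains $\xi\xi^\top$ for every $\xi\in\{0,1\}^m$. These points affinely span the symmetric matrices, so we can compute a ball inside $\mathcal D_m$.

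Kim, Paulsen and Schafhauser showed that a synchronous limit of quantum correlations is a limit of synchronous quantum correlations [5, Theorem 3.6]. We need the following case.

**Proposition 1.** *Take a sequence of matrices $\sigma\succeq0$ and $0\preceq F_1,\dots,F_m\preceq I$, of varying size. Suppose that $\operatorname{tr}\sigma^2\to1$, $\operatorname{tr}(\sigma^2F_j)\to p_{jj}$ and $\operatorname{tr}(\sigma F_j\sigma F_k)\to p_{jk}$. Then $p\in\overline{\mathcal D}_m$.*

The next statement is a form of the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen [6].

**Proposition 2.** *From a Turing machine one can compute an integer $m$ and a rational affine space $\mathcal P$ of symmetric $m\times m$ matrices with two properties. If the machine halts, then $\mathcal P$ meets $\mathcal D_m$. If it does not halt, then $\mathcal P$ misses $\overline{\mathcal D}_m$.*

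*Proof.* The cited theorem computes a two-player game from the machine. If the machine halts, a finite-dimensional synchronous strategy wins with probability one. Otherwise no finite-dimensional entangled strategy wins with probability above $1/2$.

Index the matrices by question–answer pairs $qa$, and define $\mathcal P$ by these equations:

- $\sum_ap_{qa,qa}=1$ for each $q$.
- $p_{qa,qa'}=0$ for $a\ne a'$.
- $p_{qa,q'a'}=0$ whenever the pair $q,q'$ can be asked and the answers $a,a'$ lose.

A perfect synchronous strategy gives a point of $\mathcal P\cap\mathcal D_m$ [4].

Conversely, suppose that points of $\mathcal D_m$ converge to a point of $\mathcal P$. The sums $S_q=\sum_aP_{qa}$ then satisfy $\|(S_q-I)\sigma\|_2\to0$. With $\theta(t)=\max(1,t)^{-1/2}$, the matrices $\theta(S_q)P_{qa}\theta(S_q)$ sum over $a$ to $\min(S_q,1)$. Adding the deficit to one of them gives a measurement $(F_{qa})_a$ with $\|(F_{qa}-P_{qa})\sigma\|_2\to0$. The entangled strategies with answer probabilities $\operatorname{tr}(\sigma F_{qa}\sigma F_{q'a'})$ win with probability tending to one, so the machine halts. □

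### 1.3 Nonnegative polynomials

We use three classical facts.

- If a smooth, geometrically connected, projective real curve has no real points, then $-1$ is a sum of two squares in its function field (Witt [7]).
- A square matrix polynomial in one variable which is nonnegative-definite on $\mathbb R$ equals $L^*L$ there, for a complex matrix polynomial $L$ of the same size [8].
- Motzkin's polynomial $\mu(s,t)=s^4t^2+s^2t^4-3s^2t^2+1$ is nonnegative but is not a sum of squares. The sums of squares of bounded degree form a closed cone (see [9]).

## 2 Theory of KLEG models

### 2.1 Model definitions

A PEG kernel is given by $T(\tau)=\exp(-\tau G/2)$ for $\tau\ge0$ and $T(-\tau)=T(\tau)^\top$, where $G=NN^\top+R-R^\top$. Such matrices $G$ are exactly the real matrices with $G+G^\top\succeq0$. PEG kernels are therefore exactly the continuous semigroups of real contraction matrices.

The KLEG kernel of [1, Definition 6] is a sum of entrywise products of PEG kernels, mixed by a real matrix $B$, plus independent noise. The noise acts only at $\tau=0$ and cannot help to approximate a continuous kernel, so we omit it. Block-diagonal factors turn the sum into a single product, whose size is the total size of the summands. This gives the first family below.

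**Definition 1.** Let $T_1,\dots,T_d$ be PEG kernels and let $B$ be a real matrix with $n$ rows.

- A **KLEG kernel of rank $s$** is $B\,(T_1(\tau_1)\circ\cdots\circ T_d(\tau_d))\,B^\top$, where each $T_k$ is $s\times s$.
- A **tensor LEG (TLEG) kernel** is a finite sum of terms $B\,(T_1(\tau_1)\otimes\cdots\otimes T_d(\tau_d))\,B^\top$.

Both families are convex cones, and they agree when $d=1$. Every KLEG kernel is a TLEG kernel, because an entrywise product is a principal submatrix of a Kronecker product. Both allow covariance-vector products on a grid in linear time, one axis at a time, as in [1, Theorem 4].

### 2.2 First properties

On the plane we may work with complex factors.

**Lemma 1.** *Let $T_1,T_2$ be continuous semigroups of complex $s\times s$ contractions, extended by $T_k(-\tau)=T_k(\tau)^*$. For real $B$, the function $2\Re\,B(T_1(\tau_1)\circ T_2(\tau_2))B^\top$ is a KLEG kernel of rank $2s$.*

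*Proof.* Use the mixing matrix $(B\ \ B)$ and the PEG kernels
$$\begin{pmatrix}\Re T_1&-\Im T_1\\ \Im T_1&\Re T_1\end{pmatrix},\qquad\begin{pmatrix}\Re T_2&\Im T_2\\ -\Im T_2&\Re T_2\end{pmatrix}.$$
The four blocks of their entrywise product sum to $2\Re(T_1\circ T_2)$. □

A **shift space** is a finite-dimensional subspace of $L^2(0,\infty)$ preserved by left shifts. We extend its elements by zero to the whole line. For $g\in L^2(\mathbb R^d;\mathbb C^n)$, write $K_g(\tau)=\int g(t+\tau)g(t)^*dt$.

**Lemma 2.** *Suppose that the coordinates of $g$ lie in a tensor product of $d$ shift spaces, each of dimension at most $s$. Then $\Re K_g$ is a TLEG kernel with two terms, whose factors have size at most $2s$. If $(d,n)=(2,1)$, it is a KLEG kernel of rank $2s$.*

*Proof.* Let $(e_r)$ be an orthonormal basis of a shift space. The matrices $T(\tau)_{rr'}=\int e_r(t+\tau)\overline{e_{r'}(t)}\,dt$ form a contraction semigroup for $\tau\ge0$, and $T(-\tau)=T(\tau)^*$.

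If $g$ and the bases are real, expanding $g$ gives $K_g=B(T_1\otimes\cdots\otimes T_d)B^\top$. In general $\Re K_g=K_{\Re g}+K_{\Im g}$, and passing to real and imaginary parts at most doubles the dimension of each shift space.

If $(d,n)=(2,1)$, enlarge both spaces to dimension $s$. The singular value decomposition gives orthonormal bases in which $g=\sum_rb_r\,e_r\otimes e'_r$ with $b_r\ge0$. Then $K_g=b^\top(T_1\circ T_2)b$, and Lemma 1 applies. □

The last step is the Schmidt decomposition. It plays the same role in the link between quantum correlations and positive semidefinite factorizations [10].

**Lemma 3.** *Let $C$ be a KLEG kernel, and suppose that some coordinate of $\tau$ is zero. Then $C(\tau)$ is symmetric, and it is unchanged if any one coordinate of $\tau$ changes sign.*

*Proof.* One factor equals $I$, so the entrywise product is diagonal. The diagonal entries of a PEG kernel are even functions. □

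### 2.3 Flexibility of KLEG kernels

**Theorem 1 (When KLEG kernels are universal).**

1. *Every integrable kernel is a uniform limit of TLEG kernels.*
2. *If $d=1$ or $(d,n)=(2,1)$, every integrable kernel is a uniform limit of KLEG kernels.*
3. *For every other $(d,n)$ and every $\varepsilon>0$, some integrable kernel with $\Sigma(0)=I$ is at distance at least $1-\varepsilon$ from all KLEG kernels.*

*Proof.* An integrable kernel has an integrable spectral density. The nonnegative square root of this density is the Fourier transform of a real square-integrable matrix function. Its columns, suitably scaled, give $\Sigma=K_{g_1}+\dots+K_{g_n}$.

The map $g\mapsto K_g$ is continuous from $L^2$ to the uniform norm and is unchanged by translating $g$. We may therefore truncate each $g_r$, translate it into the positive orthant, and approximate it by products of Laguerre functions. The functions $e^{-t},te^{-t},\dots,t^{s-1}e^{-t}$ span a shift space, so Lemma 2 proves the first two points.

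For the third point, take $\kappa$ large and apply Lemma 3.

- If $d,n\ge2$, let $\Sigma(\tau)$ be $e^{-\sum|\tau_k|}$ times the rotation through the angle $\kappa\tau_1$ in the first two outputs. At $\tau=(\pi/2\kappa,0,\dots,0)$ its antisymmetric part has norm $e^{-\pi/2\kappa}$.
- If $d\ge3$ and $n=1$, let $\Sigma(\tau)=e^{-\sum|\tau_k|}\cos\kappa(\tau_1+\tau_2)$. At $\tau=(\pi/2\kappa,\pm\pi/2\kappa,0,\dots,0)$ it takes the values $\mp e^{-\pi/\kappa}$. □

In the remaining cases, then, KLEG kernels may do no better than the zero kernel. Ordinary models are also out of reach, such as a field observed together with its gradient, or an obliquely anisotropic squared exponential kernel in three dimensions. Forced symmetry of cross-covariances is a familiar limitation of coregionalization models [11]. Section 4 shows that symmetry is far from the only obstruction here.

## 3 Exact representation on the plane

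**Definition 2.** A kernel on $\mathbb R^2$ has **order** $\ell\ge2$ if it has a spectral density
$$\frac{H(x,y)}{Q_1(x)Q_2(y)},\qquad (x,y)=(\omega_1,\omega_2).$$
Here $Q_1,Q_2$ are positive polynomials of degree $2\ell$, and the matrix polynomial $H$ has degree at most $2\ell-2$ in each variable.

By partial fractions, these kernels are built in each quadrant from $\ell$ damped exponentials per axis, counted with multiplicity. They all allow linear-time covariance-vector products on grids.

### 3.1 A factorization lemma

We will factor $H$ after multiplying it by a polynomial in one variable. The existence of such a multiplier goes back to Landau [12], and Basu gave a version for two-dimensional spectral factorization [13]. Blekherman, Sinn, Smith and Velasco obtained quadratic degree bounds for multipliers of scalar polynomials on surfaces [14]. We claim no novelty for the scalar case of the next lemma, but we need a bound for matrices too.

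**Lemma 4.** *Let $H$ be an $n\times n$ matrix polynomial of degree at most $2a$ in each of $x,y$, where $a\ge1$. Suppose that $H\succeq0$ on $\mathbb R^2$, and put $c=2n(4n-3)a^2+2$. Then there are a polynomial $q(x)>0$ of degree at most $2c$ and a $2n\times n$ complex matrix polynomial $A$ such that $qH=A^*A$ on $\mathbb R^2$.*

*Proof.* For matrices of rational functions, let $*$ transpose and conjugate the coefficients.

Assume first that $H$, as a form of bidegree $(2a,2a)$, is positive-definite at all real points of $\mathbb P^1\times\mathbb P^1$, and that $\det H=0$ is a smooth curve $X$. This curve is connected, has bidegree $(2na,2na)$, and has no real points. Let $\mathfrak g$ be its genus.

1. *A function of small degree with $ff^*=-1$.* Witt's theorem gives $f\in\mathbb C(X)$ with $ff^*=-1$. Its zeros are conjugate to its poles, so $\operatorname{div}f=\overline\Delta-\Delta$ for some divisor $\Delta$. By adding an integer multiple of a conjugate pair of points to $\Delta$, we arrange that $\deg\Delta\in\{\mathfrak g,\mathfrak g+1\}$.

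   Riemann–Roch gives $h\ne0$ with $\Delta+\operatorname{div}h\ge0$. Replace $f$ by $fh^*/h$ and $\Delta$ by $\Delta+\operatorname{div}h$. We still have $ff^*=-1$, and now $\Delta\ge0$ and $\operatorname{div}f\ge-\Delta$.

2. *A pairing which does not depend on $y$.* Since $X$ is smooth, the adjugate of $H$ has rank one on $X$. It is Hermitian, so over $\mathbb C(X)$ it is a multiple of $\kappa\kappa^*$, where $\kappa$ is one of its nonzero columns.

   Let $\mathcal M$ be the $\mathbb C[x]$-module of pairs $u=(u_1,u_2)$ of polynomial row vectors of length $n$, of degree at most $a$ in $y$, such that $(u_1+fu_2)\kappa=0$ on $X$. For $u,v\in\mathcal M$ put
$$\langle u,v\rangle=u_1H^{-1}v_1^*+u_2H^{-1}v_2^*.$$
On $X$, the polynomial $\det H\cdot\langle u,v\rangle$ is a multiple of $(ff^*+1)(u_2\kappa)(v_2\kappa)^*=0$. Hence $\langle u,v\rangle$ is a polynomial. On $\mathbb R^2$ we have $\|H^{-1}\|=O((1+x^2)^{-a}(1+y^2)^{-a})$. It follows that $\langle u,v\rangle$ depends only on $x$ and has degree at most $\deg_xu+\deg_xv$.

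3. *Counting.* The module $\mathcal M$ is free. Choose a row-reduced basis, with $x$-degrees $D_1,\dots,D_r$. For large $D$, the elements of $x$-degree at most $D$ then form a space of dimension $\sum_j(D+1-D_j)$.

   Stack the basis into an $r\times2n$ matrix $V$. The Gram matrix $\Gamma(x)=V(H\oplus H)^{-1}V^*$ is positive-definite at every real $x$ where the basis remains independent as polynomials in $y$. This excludes only finitely many $x$. Evaluating at $y=0$ gives $r\le2n$.

   On the other hand, a pair $u$ of degrees at most $(D,a)$ has $2n(a+1)(D+1)$ coefficients. The expression $(u_1+fu_2)\kappa$ is a section of a line bundle on $X$ of degree $2na(D+(4n-3)a)+\deg\Delta$. For large $D$, Riemann–Roch shows that its vanishing imposes at most $2naD+c$ conditions. Therefore
$$\sum_j(D+1-D_j)\ge2n(D+1)-c.$$
This forces $r=2n$ and $\sum_jD_j\le c$.

4. *Factoring.* Let $q=\det\Gamma$. It is nonzero, nonnegative, and of degree at most $2c$. The matrix $V$ is invertible over $\mathbb C(x,y)$, so $q(H\oplus H)=V^*(\operatorname{adj}\Gamma)V$. Write $\operatorname{adj}\Gamma=L^*L$, and let $A$ consist of the first $n$ columns of $LV$.

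We now remove the initial assumption. Matrices of corank at least two have codimension four, so Bertini's theorem makes $\det H=0$ smooth for generic $H$. Any nonnegative-definite $H$ is thus a limit of forms to which the argument applies. Normalize the coefficients of $q$ to have norm one. The identity $qH=A^*A$ bounds the degrees and coefficients of $A$, so it passes to the limit along a subsequence. If the limiting $q$ vanishes at a real $x_0$, then $A$ vanishes on the line $x=x_0$, and we cancel $(x-x_0)^2$. Repeating this makes $q$ positive. □

### 3.2 Every kernel of finite order can be represented

**Theorem 2.** *Let $\Sigma:\mathbb R^2\to\mathbb R^{n\times n}$ have order $\ell$. Then $\Sigma$ is a TLEG kernel with $4n$ terms, whose factors have size at most $16n^2\ell^2$. If $n=1$, it is a KLEG kernel of rank at most $8\ell^2$.*

*Proof.* Apply Lemma 4 with $a=\ell-1$. Write $qQ_1=|h_1|^2$ and $Q_2=|h_2|^2$, where the polynomials $h_k$ have their zeros in the open lower half-plane. The functions $u/h_k$ with $\deg u<\deg h_k$ are the transforms $\int_0^\infty e^{i\omega t}e(t)\,dt$ of a shift space. Its dimension is
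$$\deg h_k\le\ell+c\le2n(4n-3)\ell^2.$$

The identity $qH=A^*A$ gives $\deg_xA<\deg h_1$ and $\deg_yA<\deg h_2$. So the $2n$ columns of $A^*/(h_1h_2)$ are, up to a constant, the transforms of functions $g_r$ of the kind in Lemma 2. Comparing spectra gives $\Sigma=\sum_rK_{g_r}$. Since $\Sigma$ is real, $\Sigma=\sum_r\Re K_{g_r}$, and Lemma 2 gives both bounds. □

### 3.3 Quadratic rank is necessary

**Lemma 5.** *Suppose that a scalar TLEG kernel has a spectral density $S$. Then $S(\omega)\prod_k|h_k(\omega_k)|^2$ is a sum of squares of real polynomials, for some polynomials $h_k$ without real zeros. For a KLEG kernel of rank $s$, we can take $\deg h_k\le s$.*

*Proof.* A contraction semigroup splits orthogonally into an undamped part and a decaying part. The first has finitely many spectral atoms. The second has spectral density $LL^*$, where $L=(2\pi)^{-1/2}(G/2-i\omega I)^{-1}N$ is formed from the parameters of that part.

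The absolutely continuous part of a product of measures is the product of their absolutely continuous parts. Each term of a TLEG kernel therefore contributes $\|B(L_1\otimes\cdots\otimes L_d)\|_2^2$ to $S$. Now clear denominators. A KLEG kernel has one term, and each of its denominators is a determinant of size at most $s$. □

We now place a small copy of Motzkin's polynomial at each of many points. Rescaling at a single point is an idea of Reznick [9].

**Theorem 3.** *For each $\ell\ge2$, some scalar kernel of order $\ell$ on the plane has no KLEG representation of rank less than $\lfloor(\ell-1)/6\rfloor^2-\ell$.*

*Proof.* Let $k=\lfloor(\ell-1)/6\rfloor$, which we may assume is positive. Define coordinates $u,v$ by $x=u+\sqrt2v$ and $y=u-\sqrt2v$. Put
$$F(u)=\prod_{j=1}^k(u^2-j^2),\qquad H_\varepsilon=\varepsilon^6\mu\big(F(u)/\varepsilon,\,F(v)/\varepsilon\big).$$
The polynomial $H_\varepsilon$ is nonnegative and even, and has degree $12k\le2\ell-2$. With $Q_1(t)=Q_2(t)=(1+t^2)^\ell$, it defines a real kernel of order $\ell$.

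Suppose that all these kernels have rank less than $k^2-\ell$. Apply Lemma 5 and set $q_j=|h_j|^2Q_j$. Then $q_1(x)q_2(y)H_\varepsilon$ is a sum of squares, and $\deg q_1+\deg q_2<4k^2$. After normalization, $q_1$ and $q_2$ converge to nonzero polynomials along a sequence $\varepsilon\to0$.

The $4k^2$ solutions of $F(u)=F(v)=0$ have distinct $x$-coordinates and distinct $y$-coordinates. At one of them, say $z$, both limiting polynomials are therefore positive. The polynomials
$$\xi\mapsto\varepsilon^{-6}(q_1q_2H_\varepsilon)(z+\varepsilon\xi)$$
are sums of squares of bounded degree. They converge to a positive multiple of $\mu$ composed with an invertible linear map, which is a contradiction. □

Theorem 2 has no analogue in three dimensions. Let $\tilde\mu$ be the homogenization of $\mu$, and consider the spectrum $\tilde\mu(\omega)/\prod_k(1+\omega_k^2)^4$. If it came from a TLEG kernel, Lemma 5 would make $q\tilde\mu$ a sum of squares for some $q$ with $q(0)>0$. The part of lowest degree, $q(0)\tilde\mu$, would then be a sum of squares too.

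## 4 Connections to quantum correlations

From now on $d=n=2$. Theorem 2 represents every kernel of finite order as a TLEG kernel, and we ask which of them are KLEG kernels.

Slofstra discovered that sets of quantum correlations can have undecidable closures [15]. Their irregular behavior has since been transferred to other objects, including factorizable quantum channels [16]. Those correlations depend on each party choosing among several measurements, whereas a KLEG kernel provides only one spectral measurement per axis. We will use the second output to recover the missing choices.

### 4.1 A family of bivariate kernels

Let $p$ be a real symmetric $m\times m$ matrix. We extend it to a symmetric $2m\times2m$ matrix as though $P_{m+j}=I-P_j$:
$$p_{j,m+k}=p_{jj}-p_{jk},\qquad p_{m+j,m+k}=1-p_{jj}-p_{kk}+p_{jk}.$$
Call $p$ **admissible** if all entries of the extension are nonnegative. The admissible matrices form a bounded rational polytope containing $\overline{\mathcal D}_m$. The extension satisfies $\sum_jp_{jj}=m$ and $\sum_kp_{jk}=mp_{jj}$.

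**Definition 3.** Let $p$ be admissible. Assign numbers $\alpha,\beta,w$ to each cell in $\{0,\dots,2m\}^2$ by the following table, in which $j,k\ge1$ are distinct.

| Cell | $\alpha$ | $\beta$ | $w$ |
|---|---|---|---|
| $(0,0)$ | $0$ | $1$ | $1$ |
| $(j,j)$ | $1-1/m$ | $1$ | $p_{jj}$ |
| $(0,j)$ and $(j,0)$ | $1$ | $0$ | $p_{jj}/m$ |
| $(j,k)$ | $1$ | $0$ | $p_{jk}/m^2$ |

Give each cell the matrix
$$M_{jk}=w\begin{pmatrix}(\alpha+\beta)^2&i(\beta^2-\alpha^2)\\-i(\beta^2-\alpha^2)&(\alpha-\beta)^2\end{pmatrix}.$$
For $\gamma\ge0$, define
$$\Sigma_{p,\gamma}(\tau)=2e^{-\gamma(|\tau_1|+|\tau_2|)}\;\Re\sum_{j,k=0}^{2m}M_{jk}\,e^{-i(j+1)\tau_1-i(k+1)\tau_2}.$$

Each $M_{jk}$ is nonnegative-definite, so $\Sigma_{p,\gamma}$ is a kernel. It depends affinely on $p$. For $\gamma>0$ it is a Cauchy-based spectral mixture kernel of order $4m+2$.

The numbers $w(\beta^2-\alpha^2)$ sum to zero along every row and column. Hence $\Sigma_{p,\gamma}$ is symmetric on both axes, and it always satisfies the necessary condition of Lemma 3.

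### 4.2 The spectrum as a pair of matrices

For $0\le j\le2m$ let $\chi_j(\omega)=\max(0,1-|\omega-j-1|)$. Add one further index $\bullet$, with $\chi_\bullet=1-\sum_j\chi_j$. The **array** of a kernel $C$ with spectral measure $M$ is
$$[C]_{jk}=\int\chi_j(\omega_1)\chi_k(\omega_2)\,dM(\omega).$$
Each $\chi_j$, including $\chi_\bullet$, is the Fourier transform of a measure of total variation at most $2m+2$. So bounded pointwise convergence of kernels implies convergence of their arrays, and
$$\|[C]_{jk}-[C']_{jk}\|\le(2m+2)^2\|C-C'\|_\infty.\tag{1}$$
The array of $\Sigma_{p,0}$ has entries $M_{jk}$ for $0\le j,k\le2m$. Its entries with exactly one index $\bullet$ vanish.

Let $\mathcal A_s$ be the set of arrays $B(E_j\circ F_k)B^\top$, where $(E_j)$ and $(F_k)$ are $s\times s$ measurements and $B$ is a real $2\times s$ matrix. The spectral measure of a PEG kernel has total mass $T(0)=I$. Therefore the array of a KLEG kernel of rank at most $s$ lies in $\mathcal A_s$.

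**Lemma 6.** *Let $e_j$ be the coordinate projections onto the blocks of a direct sum. Let $V_1,V_2$ be isometries from $\mathbb C^s$ into that sum, and put $E_j=V_1^*e_jV_1$ and $F_k=V_2^*e_kV_2$. Let $D_1,D_2$ be the diagonal matrices formed from the two rows of $B$. Define*
$$X=\tfrac12V_1(D_1+iD_2)V_2^\top,\qquad Y=\tfrac12V_1(D_1-iD_2)V_2^\top.$$

1. *We have $XX^*=YY^*$ and $X^*X=Y^*Y$.*
2. *For the inner product $\operatorname{tr}(A^*A')$, the Gram matrix of the two blocks $X_{jk}+Y_{jk}$ and $i(Y_{jk}-X_{jk})$ is $B(E_j\circ F_k)B^\top$.*

*Proof.* The first point holds because the diagonal matrices $D_1\pm iD_2$ have the same modulus. For the second, $X+Y=V_1D_1V_2^\top$ and $i(Y-X)=V_1D_2V_2^\top$. The $(a,b)$ entry of the Gram matrix is thus $\operatorname{tr}(D_aE_jD_bF_k^\top)$, which equals $(B(E_j\circ F_k)B^\top)_{ab}$. □

Every pair of measurements has the form in Lemma 6, with blocks of size $s$: stack the square roots of the $E_j$ to form $V_1$, and those of the $F_k$ to form $V_2$. The matrix $M_{jk}$ is the Gram matrix obtained when $X_{jk}=\alpha K$ and $Y_{jk}=\beta K$ for some $K$ with $\|K\|_2^2=w$.

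### 4.3 Quantum correlations form a slice of the KLEG family

**Theorem 4.** *Let $p$ be admissible.*

1. *If $p\in\mathcal D_m$, then $\Sigma_{p,\gamma}$ is a KLEG kernel for every $\gamma\ge0$, of rank independent of $\gamma$.*
2. *If $[\Sigma_{p,0}]$ lies in the closure of $\bigcup_s\mathcal A_s$, then $p\in\overline{\mathcal D}_m$.*

*In particular, $\Sigma_{p,0}$ is a uniform limit of KLEG kernels if and only if $p\in\overline{\mathcal D}_m$.*

*Proof of the first point.* Let $\sigma,P_1,\dots,P_m$ realize $p$ on a space $\mathcal H_0$. Put $P_{m+j}=I-P_j$ and $\mathcal H_j=P_j\mathcal H_0$. The map $W\xi=m^{-1/2}(P_j\xi)_{j=1}^{2m}$ is an isometry from $\mathcal H_0$ into $\bigoplus_{j\ge1}\mathcal H_j$. Hence
$$U=\begin{pmatrix}0&W^*\\W&I-WW^*\end{pmatrix}$$
is a Hermitian unitary on $\bigoplus_{j\ge0}\mathcal H_j$. It commutes with the matrix $\tilde\sigma$ that acts as $\sigma$ on every block.

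Set $X=U\tilde\sigma$ and $Y=\tilde\sigma$. For distinct $j,k\ge1$ we have
$$U_{00}=0,\qquad U_{j0}=P_j/\sqrt m,\qquad U_{jj}=(1-1/m)I,\qquad U_{jk}=-P_jP_k/m.$$
So in every cell $X_{jk}=\alpha K$ and $Y_{jk}=\beta K$ with $\|K\|_2^2=w$, as the table requires.

Choose an orthonormal basis $(u_r)$ with $Uu_r=\pm u_r$ and $\tilde\sigma u_r=s_ru_r$. Splitting it according to the sign gives
$$X+Y=\sum_+2s_r\,u_ru_r^*,\qquad i(Y-X)=\sum_-2s_r\,u_r(iu_r^*).$$
This is the form in Lemma 6. The columns of $V_1$ are the $u_r$, and those of $V_2$ are $\bar u_r$ or $i\bar u_r$ according to the sign. Thus $M_{jk}=B(E_j\circ F_k)B^\top$ for a real matrix $B$.

Both $V_1$ and $V_2$ are unitary, so each measurement consists of mutually orthogonal projections. Now apply Lemma 1 to
$$T_1(\tau)=e^{-\gamma|\tau|}\sum_je^{-i(j+1)\tau}E_j,\qquad T_2(\tau)=e^{-\gamma|\tau|}\sum_ke^{-i(k+1)\tau}F_k.$$

*Proof of the second point.* Take a sequence of arrays in $\bigcup_s\mathcal A_s$ converging to $[\Sigma_{p,0}]$, and form the matrices $X,Y$ of Lemma 6 with square blocks. Write $A\approx A'$ when $\|A-A'\|_2\to0$ along the sequence.

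1. *Reading off the blocks.* In each cell of the table, the Gram matrix of $(X_{jk},Y_{jk})$ tends to $w(\alpha,\beta)^\top(\alpha,\beta)$. So the off-diagonal blocks of $Y$ tend to zero, $X_{00}\approx0$, and $X_{jj}\approx(1-1/m)Y_{jj}$ for $j\ge1$. The squared norms of the diagonal blocks of $Y$ and the off-diagonal blocks of $X$ tend to the weights $w$.

   Blocks with exactly one index $\bullet$ tend to zero. We delete that block row and block column. Afterwards $XX^*-YY^*$ and $X^*X-Y^*Y$ still tend to zero in trace norm.

2. *Finding a unitary.* Multiply $X$ and $Y$ on the right by a common block-diagonal unitary, chosen so that $\sigma_j:=Y_{jj}\succeq0$. This preserves everything in the first step. With $\sigma=\bigoplus_j\sigma_j$ we have $Y\approx\sigma$, so $XX^*-\sigma^2$ and $X^*X-\sigma^2$ tend to zero in trace norm.

   The Powers–Størmer inequality gives $|X|\approx\sigma\approx|X^*|$. Take a polar decomposition $X=U|X|=|X^*|U$ with $U$ unitary. Then
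$$X\approx U\sigma\approx\sigma U.$$

3. *Passing to the limit.* Consider the $C^*$-algebra of bounded matrix sequences generated by $U$ and the block projections $e_j$. Each of its elements $A$ satisfies $A\sigma\approx\sigma A$, because the generators do. Along a free ultrafilter, $\varphi(A)=\lim\operatorname{tr}(\sigma^2A)$ is therefore a positive trace, and $\varphi(A^*A)=\lim\|A\sigma\|_2^2$.

   Divide by the ideal where $\varphi(A^*A)=0$. In the quotient, for distinct $j,k\ge1$, the first step becomes
$$\varphi(e_0)=1,\qquad\varphi(e_j)=p_{jj},\qquad e_0Ue_0=0,$$
$$e_jUe_j=(1-1/m)e_j,\qquad\varphi(|e_jUe_k|^2)=p_{jk}/m^2.$$

4. *Recovering the projections.* Put $e=1-e_0$, $W=eUe_0$ and $Z=eUe$. Since $e_0Ue_0=0$, unitarity gives $W^*W=e_0$ and $ZZ^*=e-WW^*$. Call this last projection $\Pi$. Then $\Pi Z=Z$, and $\varphi(\Pi)=m-1$ because $\varphi(e)=m$.

   The diagonal blocks of $U$ give $\varphi(Z)=(1-1/m)m=m-1$ as well. Consequently
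$$\varphi\big((Z-\Pi)(Z-\Pi)^*\big)=2\varphi(\Pi)-2\Re\varphi(Z)=0.$$
So $Z=e-WW^*$. Block by block, this says that $e_jWW^*e_j=e_j/m$ and $e_jWW^*e_k=-e_jUe_k$.

   Define $P_j=mW^*e_jW$. The first identity shows that $P_j$ is a projection with $\varphi(P_j)=p_{jj}$. The second gives
$$\varphi(P_jP_k)=m^2\varphi(|e_jWW^*e_k|^2)=p_{jk}.$$

5. *Returning to matrices.* In each term of the sequence, apply the function $\min(\cdot,1)$ to the matrix $m\,e_0U^*e_jUe_0$. This gives a matrix $0\preceq F'_j\preceq I$ on block $0$, whose image in the quotient is $P_j$. Along the ultrafilter, and hence along a subsequence,
$$\operatorname{tr}\sigma_0^2\to1,\qquad\operatorname{tr}(\sigma_0^2F'_j)\to p_{jj},\qquad\operatorname{tr}(\sigma_0F'_j\sigma_0F'_k)\to p_{jk}.$$
Proposition 1 gives $p\in\overline{\mathcal D}_m$.

The final assertion follows from the two points, from (1), and from the continuity of $p\mapsto\Sigma_{p,0}$ in the uniform norm. □

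The fourth step was suggested by the equality case of Thompson's inequality for the diagonal entries of a unitary matrix [17].

For a small example, take $m=3$ and $p=I/2$. This matrix is admissible, but it describes three mutually orthogonal projections of trace $1/2$. It lies outside $\overline{\mathcal D}_3$, since it would give $\operatorname{tr}(\sigma^2(I-P_1-P_2-P_3)^2)=-1/2$. For all small $\gamma>0$, the kernel $\Sigma_{p,\gamma}$ is therefore symmetric on both axes and yet at positive distance from the KLEG family.

### 4.4 No algorithm describes the KLEG family

Let $s(m,N)$ be the least $s$ such that every $\Sigma_{p,\gamma}$ with $p\in\mathcal D_m$ and $\gamma>0$ is within $1/N$ of a KLEG kernel of rank at most $s$. This number is finite, by Theorem 4 applied to a finite net in $\mathcal D_m$. The targets here are themselves KLEG kernels, of order $4m+2$ and variance $O(m)$.

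**Theorem 5 (Undecidability).** *Consider the kernels $\Sigma_{p,\gamma}$ with $m$ arbitrary, $p$ admissible and rational, and $\gamma>0$ rational.*

1. *No algorithm decides whether such a kernel is a KLEG kernel. No algorithm decides whether it is a uniform limit of KLEG kernels.*
2. *No algorithm computes its distance from the KLEG family to a prescribed accuracy.*
3. *No computable function of $m$ and $N$ is an upper bound for $s(m,N)$.*

*Proof.* In each case, the contrary would give a procedure that stops exactly on the non-halting Turing machines. No such procedure exists.

Given a machine, intersect the space from Proposition 2 with the admissible polytope, and call the result $\mathcal P$. Compute a closed ball in $\mathcal D_m$ with rational center $p^0$ and rational radius $\rho>0$. For each $N$, compute a finite rational $(\rho/N)$-net $\mathcal N_N$ inside the polytope $(1-1/N)\mathcal P+p^0/N$. Its points are admissible. Let $\mathcal L_N$ be the finite list of kernels $\Sigma_{p,1/N}$ with $p\in\mathcal N_N$.

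- *If the machine halts, every list contains a KLEG kernel.* Take $p\in\mathcal P\cap\mathcal D_m$. By convexity, $\mathcal D_m$ contains the ball of radius $\rho/N$ around $(1-1/N)p+p^0/N$. This ball meets $\mathcal N_N$, and the first point of Theorem 4 applies.
- *If every list contains a limit of KLEG kernels, the machine halts.* The corresponding points $p_N\in\mathcal N_N$ have a subsequence converging to some $p\in\mathcal P$. Along it, $\Sigma_{p_N,1/N}\to\Sigma_{p,0}$ boundedly and pointwise. Hence $[\Sigma_{p,0}]$ lies in the closure of $\bigcup_s\mathcal A_s$. Theorem 4 gives $p\in\overline{\mathcal D}_m$, so the machine halts by Proposition 2.

The machine thus fails to halt exactly when some list contains no KLEG kernel. Equivalently, some list consists of kernels at positive distance from the family. Any algorithm as in the first two points would let us search for such a list.

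For the third point, suppose that $s(m,N)\le f(m,N)$ with $f$ computable. Let $S_N$ be the statement that, for some $p\in\mathcal P$, some array in $\mathcal A_{f(m,N)}$ is within $2(2m+2)^2/N$ of $[\Sigma_{p,0}]$ in every entry. This is a first-order statement about finitely many real numbers, so Tarski's algorithm decides it.

If the machine halts, every $S_N$ is true: take $p\in\mathcal P\cap\mathcal D_m$, take $\gamma$ small, and use (1). If every $S_N$ is true, compactness of $\mathcal P$ and Theorem 4 give a point of $\mathcal P\cap\overline{\mathcal D}_m$, so the machine halts. Searching for a false $S_N$ would therefore recognize the non-halting machines. □

The proof also shows that the kernels outside the closure cannot be enumerated. No computable list of checkable necessary conditions, however long, can complete Lemma 3 to a characterization.

## 5 Extensions

Two extensions are immediate.

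- Theorem 5 holds on the plane for every $n\ge2$. Pad the kernels with zeros, and note that adding or deleting rows of $B$ preserves the KLEG form.
- The second point of Theorem 4 uses only the identity $T_k(0)=I$. Theorem 5 therefore persists if the PEG factors are replaced by arbitrary one-dimensional kernels with that normalization.

Two questions are not settled here.

- For $d\ge3$ we have shown that KLEG kernels are not universal. We do not know whether their closure is undecidable.
- The dependence on $\ell$ in Theorem 2 is optimal for scalar KLEG kernels. We do not know the optimal dependence on $n$ for TLEG kernels.
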